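# Dynamic Low-Rank Matrix Recovery at the Minimax Rate in Linear Time, without Jump-Size Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast algorithms for low-rank trace regression with change-points are known to be accurate only after an unspecified number of iterations, for large jumps, and on a search domain close to the true change-point. We remove these restrictions. For an arbitrary sequence of $d_1\times d_2$ coefficient matrices, we recover a rank-$r$ matrix lying at depth $m$ in a segment of length $n$ with squared error $O(\sigma^2\{r(d_1+d_2)/n+\log N/m\})$. Nothing is assumed about the jumps, their number, or the other segments. The bound extends to near low-rank and drifting matrices. For a given rank bound and a bounded signal-to-noise ratio, the total cost on $N$ observations is $O(Nd_1d_2)$. A compression step keeps this cost for unknown ranks and any signal-to-noise ratio, on slightly longer segments. Lower bounds show that both error terms and the running time are optimal up to constants. When the jumps exceed the estimation error, we also recover the number of change-points and locate each with a dimension-free error.

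**Keywords:** Change-point detection, Low-rank recovery, Trace regression, Linear-time algorithm

## 1 Introduction

Low-rank matrices can be recovered from far fewer measurements than they have entries. When the measurements are collected over time, the matrix may change, and a procedure must also decide which observations to pool. We ask how much accuracy and computation this decision costs. The model is
$$Y_i=\langle X_i,\Theta_i^*\rangle+\epsilon_i,\qquad i=1,\dots,N,\tag{1.1}$$
with $\Theta_i^*\in\mathbb R^{d_1\times d_2}$. Put $d=d_1+d_2$.

Shi et al. (2024) solve a nuclear-norm penalized problem for each candidate change-point. Liu, Liu, Liu and Zhang (henceforth LLLZ) accelerate this by alternating single proximal steps with a change-point search. Their main result is Theorem 3.3, with compressed sensing versions in Theorems 3.4, 4.2 and 5.2. It gives squared error of order $rd/n$ on a rank-$r$ segment of length $n$, subject to four limitations.

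1. It concerns the limit of the iterates, so it does not bound the total cost.
2. The jump $\delta=\|\Theta_2-\Theta_1\|_F$ must be large. Their condition (B.2) is $\delta\ge c_\delta\max_j\|\Theta_j\|_*$, and its variant (C.2) forces $\delta\ge c_\delta/2$.
3. The search domain must lie within $O(\sqrt{Nd})$ observations of the unknown change-point.
4. The location bound is at least of order $rd$ observations, and the matrix bound grows like $\delta^2$ for large jumps.

Our contributions are as follows; see also Table 1.

For matrix recovery, we propose LR-PDS (**L**ow-**R**ank **P**rojected **D**oubling and **S**election). Theorem 3.1 bounds its error at individual time points, with no jump condition and no search domain. At distance $m$ from the nearest change, the price of not knowing the segmentation is $\sigma^2\log N/m$, which involves neither rank nor dimension. Theorem 3.2 shows that the bound is sharp and that attaining it requires reading a constant fraction of the input.

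The cost of LR-PDS carries a factor $\Lambda$, which is constant for a given rank bound and a bounded signal-to-noise ratio, and polylogarithmic otherwise. LR-PCS (**P**ilot, **C**ompress and **S**olve) removes this factor. Its entire run costs no more, in order, than one iteration of the LLLZ algorithms.

For change-point estimation, LR-PDR (**P**rojected **D**oubling and **R**efinement) finds the number of changes once $\delta^2\gtrsim\sigma^2(rd+\log N)/n$. It locates each within $O_P(1+\sigma^2/\delta^2)$ observations.

*Table 1: Summary of algorithms*

| Algorithm | Cost | Jump condition | Guarantee |
|---|---|---|---|
| LR-PGA (LLLZ) | $O(Nd_1d_2+d_1d_2d+N^2)$ per iteration | large | in the limit |
| LR-POA (LLLZ) | $O(Nd_1d_2+d_1d_2d+N\log N)$ per iteration | large | in the limit |
| LR-PDS | $O(\Lambda Nd_1d_2)$ in total | none | Theorem 3.1 |
| LR-PCS | $O(Nd_1d_2)$ in total | none | Theorem 4.1 |
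| LR-PDR | $O(\Lambda Nd_1d_2)$ in total | above estimation error | Theorem 5.1 |

### 1.1 Related works

Besides LLLZ and Shi et al. (2024), the closest work concerns high-dimensional vector regression. Kaul et al. (2019) avoid repeated fitting for a single change. Qian et al. (2025) handle multiple changes by reusing $O(N)$ fits on deterministic intervals. Cho and Li (2025) locate a single change in linear time under a signal condition. Xu et al. (2024) obtain dimension-free localization by refitting, a device we reuse in Section 5. Acharya et al. (2016) fit low-dimensional segmented regressions in nearly linear time, at a suboptimal rate.

Guarantees on every interval are the aim of strongly adaptive learning, where the standard reduction has logarithmic computational overhead (Daniely et al., 2015). Pointwise bounds for scalar signals appear in Spokoiny (1998) and Ghoshal and Chatterjee (2026). To our knowledge, neither the bound (3.1) nor minimax recovery in linear total time was known for (1.1).

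We borrow several further ideas:

- hard thresholding at an inflated rank (Jain et al., 2014; Liu and Barber, 2020);
- warm starts on growing samples (Daneshmand et al., 2016);
- multiscale residual checks (Davies and Kovac, 2001);
- the choice of a scale by nested comparisons (Lepski, 1990);
- counting changes by disjoint significant intervals (Fryzlewicz, 2024);
- correcting a subsampled loss by a full gradient at a pilot (Johnson and Zhang, 2013; Jordan et al., 2019).

The query model of Theorem 3.2 is a form of limited attribute observation (Hazan and Koren, 2012).

### 1.2 Article organization and notation

Section 2 gives the model. Sections 3–5 present the three algorithms and their guarantees, and Section 6 concludes. All proofs are in the Appendix.

**Notation.** We write $\|A\|$ for the Frobenius norm, $\|A\|_*$ for the nuclear norm, $\rho_l(A)$ for the singular values (padded with zeros), and $P_sA$ for a best approximation of rank at most $s$. Let
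$$\|A\|_{(k)}=\|P_kA\|=\max\{\langle A,V\rangle:\operatorname{rank}V\le k,\ \|V\|\le1\},$$
and $\|Z\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|Z|/t}\le2\}$. Intervals consist of integers, and $N$ is even. The *depth* $m_J(i)$ of $i\in J$ is its distance to $(0,N]\setminus J$, and is $N$ if $J=(0,N]$. Thus $m_J(i)\le|J|$.

Constants, including those in $O(\cdot)$, depend only on the number $L$ of Assumption A. The constants $C_0,C_1,C_2,C_\delta$ are sufficiently large and are chosen in this order. As in LLLZ, a singular value decomposition (SVD) is charged $O(d_1d_2d)$ operations.

## 2 Model setup and methodology

### 2.1 Model setup

We observe independent pairs $(H_i,z_i)$. Here $z_i\in\mathbb R^{d_1\times d_2}$, and $H_i$ is a self-adjoint positive semidefinite operator on this space that can be applied in $O(d_1d_2)$ operations. For deterministic targets $\Theta_i^*$, define
$$\xi_i=z_i-H_i\Theta_i^*,\qquad\Sigma_i=\mathbb EH_i,\qquad f_i(A)=\langle A,H_iA\rangle-2\langle z_i,A\rangle .$$
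Model (1.1) is the case $H_iA=\langle X_i,A\rangle X_i$ and $z_i=Y_iX_i$, where $f_i$ is the squared residual minus $Y_i^2$.

**Assumption A** (Regular indices). Fix $L\ge1$ and $\Psi\ge\sigma>0$. An index $i$ is *regular* if, for every deterministic $V$ with $\|V\|=1$:

- (A.1) (Design) $\mathbb E\langle V,H_iV\rangle\ge1$ and $\|\langle V,H_iV\rangle\|_{\psi_1}\le L$.
- (A.2) (Noise) $\mathbb E\xi_i=0$ and $\|\langle\xi_i,V\rangle\|_{\psi_1}\le\sigma$.
- (A.3) (Size) $\|\Theta_i^*\|\le\Psi$.

An interval is regular if all its indices are. Other observations may have any distribution, and $\Sigma_i$ may vary with $i$.

The sub-Gaussian compressed sensing model of LLLZ, their (C.3), satisfies (A.1)–(A.2) after rescaling. In their notation, $L\asymp K_0^2/\underline\lambda$ and $\sigma\asymp K_0K/\underline\lambda$. Multiresponse regression with a well-conditioned sub-Gaussian design and independent, centered sub-Gaussian noise is also covered, with $H_iA=x_ix_i^\top A$ and $z_i=x_iy_i^\top$.

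We measure drift and departure from low rank together by
$$\beta_r(J)=\min_{\operatorname{rank}\Theta\le r}\ \max_{i\in J}\|\Theta_i^*-\Theta\| .$$

### 2.2 Method

The inputs are $L,\sigma,\Psi$, a confidence parameter $\ell\ge\log N$, and a nonempty set of ranks $\mathcal R\subset\{0,\dots,d\}$. If no rank bound is known, take $\mathcal R_*=\{0\}\cup\{2^j:1\le2^j\le d\}$. Put
$$\Lambda=|\mathcal R|\log(e\Psi/\sigma),\quad b_r=2\lceil C_0(rd+\ell)\rceil,\quad w=b_0,\quad s_r=\lceil17L^2\rceil r,\quad\nu_r(n)=\sigma\sqrt{b_r/n}.$$
Odd indices are used for fitting and even indices for validation. For an interval $I$ of even length, let
$$G_I(A)=\frac2{|I|}\sum_{i\in I\text{ odd}}(z_i-H_iA),\qquad V_I(A)=\frac2{|I|}\sum_{i\in I\text{ even}}f_i(A).$$
At rank $r$, the projected gradient update is $U_I(A)=P_{s_r}\big(A+L^{-1}G_I(A)\big)$.

Suppose $|I|=2^jb_r$. The *blocks* of $I$ are $I$ and the intervals obtained by repeated halving, down to length $b_r$. A matrix $A$ is *certified on $I$* if
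$$\|G_B(A)\|_{(2s_r)}\le60L^2\nu_r(|B|)\quad\text{for every block }B\text{ of }I.\tag{2.1}$$
Gradients at a fixed matrix are additive over blocks. Hence one pass over $I$ checks all scales, whereas refitting would need a pass for each scale.

## 3 Low-rank projected doubling and selection algorithm

### 3.1 Method

The algorithm cuts the sample into disjoint pieces, doubling each piece while its fit remains certified. The pieces need not match the true segments. Each fit then competes on a larger *territory*. Let $\mathcal H=\{2^jw:j\ge0,\ 2^jw\le N\}$.

**Algorithm 1** (LR-PDS). Set $T_0=\lceil4L\log(\Psi/\sigma)\rceil$ and $T=\lceil5L\rceil$.

1. Start a list of candidates with the zero matrix, whose territory is $(0,N]$.
2. For each $r\in\mathcal R\setminus\{0\}$, set $a=0$ and repeat while $a+b_r\le N$:
   - Set $n=b_r$ and $A=U_{(a,a+n]}^{T_0}(0)$.
   - While $a+2n\le N$ and $A'=U_{(a,a+2n]}^T(A)$ is certified on $(a,a+2n]$, replace $(A,n)$ by $(A',2n)$.
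   - List $A$ with piece $(a,a+n]$ and territory $(a-16n,a+17n]\cap(0,N]$. Replace $a$ by $a+n$.
3. For each $x\in\{0,w,2w,\dots\}$ below $N$ and each $h\in\mathcal H$, put $W=(x-h,x+h]\cap(0,N]$. A candidate is *eligible* if its territory contains $W$. It *survives at $h$* if it is eligible and its value of $V_W$ exceeds the minimum over eligible candidates by at most $\zeta\sigma^2w/h$, where $\zeta=10^5L^5$.
4. For $i\in(x,x+w]$, let $\widehat\Theta_i$ be a candidate that survives the longest initial run of scales $w,2w,4w,\dots$.

The output is the list together with one pointer for each $i$.

### 3.2 Main results

#### 3.2.1 General case

**Theorem 3.1.** Algorithm 1 uses $O(\Lambda Nd_1d_2)$ operations on every input. With probability at least $1-e^{-\ell}$,
$$\|\widehat\Theta_i-\Theta_i^*\|^2\le C\left\{\beta_r(J)^2+\frac{\sigma^2rd}{|J|}+\frac{\sigma^2\ell}{m_J(i)}\right\}\tag{3.1}$$
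simultaneously for all $r\in\mathcal R$, all regular intervals $J$ with $|J|\ge4b_r$ and $\beta_r(J)\le\sigma$, and all $i\in J$ with $m_J(i)\ge2w$.

The three terms are the approximation error, the error of static recovery on a known interval, and the price of the unknown endpoints. The following corollaries hold on the same event, for each regular interval $J$ of length $n$ on which $\Theta_i^*=\Theta$, and each $i\in J$ of depth $m\ge2w$.

**Corollary 3.1** (Exact low-rank matrix recovery). If $\mathcal R=\{r\}$, $\operatorname{rank}\Theta\le r$ and $n\ge4b_r$, then
$$\|\widehat\Theta_i-\Theta\|^2\le C\sigma^2\Big(\frac{rd}n+\frac\ell m\Big),\qquad\|\widehat\Theta_i-\Theta\|_*^2\le Cr\sigma^2\Big(\frac{rd}n+\frac\ell m\Big).$$

**Corollary 3.2** (Near low-rank matrix recovery). Let $\mathcal R=\mathcal R_*$ and $\mathcal E=\sum_l\min\{\rho_l(\Theta)^2,\sigma^2d/n\}$. If $\mathcal E\le c\sigma^2$ and $n\ge C\ell$, then
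$$\|\widehat\Theta_i-\Theta\|^2\le C(\mathcal E+\sigma^2\ell/m).$$
If $\sum_l\rho_l(\Theta)^q\le R$ for some $q\in[0,1]$, then $\mathcal E\le R(\sigma^2d/n)^{1-q/2}$.

The last expression is the rate in equation (3.4) of LLLZ, with the noise level replacing their jump-dependent constant $c_\lambda$.

#### 3.2.2 Matrix compressed sensing

Let the entries of the $X_i$ be independent $N(0,1)$ variables, with independent $N(0,\sigma_0^2)$ noise. If $\|\Theta_i^*\|\le\sigma_0$ for all $i$, Assumption A holds with an absolute $L$ and $\sigma=\Psi\asymp\sigma_0$.

**Theorem 3.2.** In this model the following hold.

(a) Let $1\le r\le d_1\wedge d_2$, $rd\ge64$, $|J|=n$ and $0<\alpha\le1$. Consider a randomized algorithm that sees all responses, all observations outside $J$, and at most $\alpha nd_1d_2$ adaptively chosen entries of $(X_i)_{i\in J}$. There is a matrix $\Theta$ with $\operatorname{rank}\Theta\le r$ and $\|\Theta\|\le\sigma_0$ such that, when $\Theta_i^*=\Theta\mathbf 1\{i\in J\}$, its output satisfies
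$$\mathbb P\left(\|\widehat\Theta-\Theta\|^2\ge\frac{\sigma_0^2}{16}\min\Big\{1,\frac{rd}{200n\sqrt\alpha}\Big\}\right)\ge\frac12 .$$

(b) Let $3\le\ell\le m<i\le N-m$. For any estimator there is a sequence with one change-point, ranks at most one and norms at most $\sigma_0$, in which $i$ has depth $m$ in its segment and
$$\mathbb P\big(\|\widehat\Theta_i-\Theta_i^*\|^2\ge\sigma_0^2\ell/(8m)\big)>e^{-\ell}.$$

For $\alpha=1$, part (a) is the known static rate (Candès and Plan, 2011). Together with (b), it shows that neither stochastic term in (3.1) can be reduced. Now take $J=(0,N]$ and $N>16C'rd$. An error of at most $C'\sigma_0^2rd/N$ with probability above $1/2$ then forces $\alpha\ge(3200C')^{-2}$. So $\Omega(Nd_1d_2)$ operations are necessary.

## 4 Low-rank pilot, compress and solve algorithm

### 4.1 Method

To remove $\Lambda$, we replace each group of $g$ observations by one synthetic observation whose noise level is of order $\sigma/\sqrt g$. Let $g\ge2$, and assume that $2g$ divides $N$, discarding fewer than $2g$ final observations if necessary. The groups are $\Gamma_u=((u-1)g,ug]$. Write $\operatorname{av}_u$ for the average over $i\in\Gamma_u\setminus\{ug\}$.

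**Algorithm 2** (LR-PCS).

1. Run Algorithm 1 on $(H_{ug},z_{ug})_{u\le N/g}$, obtaining pilots $A_u$.
2. Draw $j_u$ independently and uniformly from $\Gamma_u\setminus\{ug\}$, and put
$$H_u'=H_{j_u},\qquad z_u'=H_{j_u}A_u+\operatorname{av}_u(z_i-H_iA_u).$$
3. Run Algorithm 1 on $(H_u',z_u')_{u\le N/g}$ with $\sigma'=C_1\sigma/\sqrt g$ and $\Psi'=C_1\Psi$. Assign its $u$-th output to every $i\in\Gamma_u$.

### 4.2 Main results

**Theorem 4.1.** Algorithm 2 uses $O(\{1+\Lambda\log(eg)/g\}Nd_1d_2)$ operations. With probability at least $1-2e^{-\ell}$, its output satisfies (3.1) for all $r\in\mathcal R$, all regular $J$ and all $i\in J$ such that
$$|J|\ge8g^2b_r,\qquad\beta_r(J)\le\sigma/\sqrt g,\qquad m_J(i)\ge4g^2w .$$
The constant in (3.1) does not depend on $g$.

With $g=\lceil2\Lambda\log(e\Lambda)\rceil$ the cost is $O(Nd_1d_2)$. For $\mathcal R=\mathcal R_*$, this $g$ is polylogarithmic in $d$ and $\Psi/\sigma$, and does not depend on $N$.

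## 5 Multiple change-points scenario

### 5.1 Method

Suppose now that $\Theta_i^*=\Theta_k$ on $J_k=(t_{k-1},t_k]$, where $0=t_0<\dots<t_{K+1}=N$ and $K\ge0$. Put $n_k=|J_k|$ and $\delta_k=\|\Theta_{k+1}-\Theta_k\|$. We declare a change when two nearby windows clearly prefer different candidates.

**Algorithm 3** (LR-PDR).

1. Build the candidate list of Algorithm 1.
2. For each multiple $x$ of $w$ and each $h\in\mathcal H$ with $I=(x-2h,x+2h]\subset(0,N]$, put $W^-=(x-2h,x-h]$ and $W^+=(x+h,x+2h]$. Let $A^\pm$ minimize $V_{W^\pm}$ among candidates whose territory contains $I$. Flag $I$ if
$$S:=V_{W^-}(A^+)-V_{W^-}(A^-)+V_{W^+}(A^-)-V_{W^+}(A^+)>\tfrac14\|A^+-A^-\|^2+C_2\sigma^2w/h .$$
3. Put $\tilde t_0=0$. Let $\tilde t_k$ be the smallest right endpoint of a flagged interval inside $(\tilde t_{k-1},N]$, until none remains. Let $\widehat K$ be the number found, and put $\tilde t_{\widehat K+1}=N$.
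4. Let $F_k$ be a longest dyadic interval $(j2^v,(j+1)2^v]$ in the middle half of $(\tilde t_{k-1},\tilde t_k]$. Run Algorithm 1 on $F_k$ alone, with $2\ell$ in place of $\ell$, and call its first output $\check\Theta_k$.
5. Let $\hat t_k$ minimize $\sum_{\max F_k<i\le t}\{f_i(\check\Theta_k)-f_i(\check\Theta_{k+1})\}$ over $\max F_k\le t<\min F_{k+1}$.

If a step is undefined, the output is arbitrary. Neither the smallest jump nor the smallest spacing is an input.

### 5.2 Main results

**Assumption B** (Multiple change-points).

- (B.1) (Design and noise) All indices are regular, and $\Sigma_i$ is constant on each $J_k$.
- (B.2) (Sample size) For each $k$, some $r_k\in\mathcal R$ satisfies $n_k\ge72b_{r_k}$ and $\beta_{r_k}(J_k)\le\eta_k:=\nu_{r_k}(n_k)$.
- (B.3) (Jump size) $\delta_k\ge C_\delta\max(\eta_k,\eta_{k+1})$ for $1\le k\le K$.

**Theorem 5.1.** Algorithm 3 uses $O(\Lambda Nd_1d_2)$ operations. Under Assumption B there is an event $\mathcal G$, of probability at least $1-3e^{-\ell}$, on which
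$$\widehat K=K\qquad\text{and}\qquad\|\check\Theta_k-\Theta_k\|^2\le C\sigma^2\frac{r_kd+\ell}{n_k}\quad\text{for all }k .$$
Moreover, for $1\le k\le K$ and every integer $u\ge1$,
$$\mathbb P\big(\mathcal G\cap\{|\hat t_k-t_k|\ge u\}\big)\le C\exp\Big(-\frac{cu\,\delta_k^2}{\delta_k^2+\sigma^2}\Big).$$

On the scale $\tau=t/N$, the location error is thus of order $(1+\sigma^2/\delta_k^2)/N$. The bounds in Theorems 3.4, 4.2 and 5.2 of LLLZ are at least of order $rd/N$ for rank-$r$ matrices. Condition (B.3) also allows vanishing jumps on top of large matrices.

## 6 Conclusion

Dynamic low-rank recovery has the same order of computational cost as static recovery. Its only additional statistical cost is a dimension-free term near the changes.

Some limitations remain. Our guarantees concern new algorithms and independent random designs. They do not cover the iterates of LR-PGA, or every design allowed by the abstract conditions of LLLZ. We do not claim that (B.3) is the detection boundary. The constants are conservative, and we report no experiments. Exactly linear time with unknown ranks on segments of length only $O(rd+\log N)$ is left open.

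## References

Acharya, J., Diakonikolas, I., Li, J. and Schmidt, L. (2016). Fast algorithms for segmented regression. *ICML*.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* **57**.

Cho, H. and Li, H. (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.

Daneshmand, H., Lucchi, A. and Hofmann, T. (2016). Starting small: learning with adaptive sample sizes. *ICML*.

Daniely, A., Gonen, A. and Shalev-Shwartz, S. (2015). Strongly adaptive online learning. *ICML*.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29**.

Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. *J. Amer. Statist. Assoc.* **119**.

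Ghoshal, D. and Chatterjee, S. (2026). An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237.

Hazan, E. and Koren, T. (2012). Linear regression with limited observation. *ICML*.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.* **114**.

Kaul, A., Jandhyala, V. K. and Fotopoulos, S. B. (2019). An efficient two step algorithm for high dimensional change point regression models without grid search. *J. Mach. Learn. Res.* **20**.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**.

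Liu, B., Liu, Y., Liu, Z. and Zhang, L. Optimized accelerated algorithms for large-scale dynamic low-rank matrix recovery. Preprint.

Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference* **9**.

Qian, C., Wang, G. and Zou, C. (2025). Reliever: relieving the burden of costly model fits for changepoint detection. arXiv:2307.01150.

Shi, L., Wang, G. and Zou, C. (2024). Low-rank matrix estimation in the presence of change-points. *J. Mach. Learn. Res.* **25**.

Spokoiny, V. G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Ann. Statist.* **26**.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. *Ann. Statist.* **52**.

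## Appendix A: Auxiliary lemmas

We use two published facts.

**(F1)** (Vershynin, 2018, Sections 2.7–2.8.) Let $Z_1,\dots,Z_n$ be independent with $\|Z_j\|_{\psi_1}\le M$. For absolute constants $c_*,C_*>0$ and all $t>0$,
$$\mathbb P\Big(\Big|\frac1n\sum_j(Z_j-\mathbb EZ_j)\Big|>tM\Big)\le2e^{-c_*n\min(t,t^2)}.$$
Also $\mathbb Ee^{\theta(Z_j-\mathbb EZ_j)}\le e^{C_*\theta^2M^2}$ for $|\theta|\le c_*/M$.

**(F2)** (Candès and Plan, 2011, Lemma 3.1.) The set of unit-norm matrices of rank at most $k$ contains a $1/8$-net of size at most $72^{k(d+1)}$.

At a regular index, $\Sigma_i$ has spectrum in $[1,L]$. Positivity gives $2|\langle V,H_iV'\rangle|\le\langle V,H_iV\rangle+\langle V',H_iV'\rangle$, so $\|\langle V,H_iV'\rangle\|_{\psi_1}\le L\|V\|\|V'\|$.

For every $r\in\mathcal R$ and regular $J$, fix a minimizer $\Theta=\Theta_{J,r}$ in the definition of $\beta=\beta_r(J)$. We drop the subscript $r$ from $b$, $s$ and $\nu$. Let $H_I$ and $\Sigma_I$ be the averages of $H_i$ and $\Sigma_i$ over odd $i\in I$.

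**Lemma A.1.** With probability at least $1-e^{-\ell}/2$, for all positive $r\in\mathcal R$, all regular $J$, all intervals $I\subset J$ of even length at least $b$, and all $A$ of rank at most $s$,
$$\|G_I(A)-\Sigma_I(\Theta-A)\|_{(2s)}\le\tfrac12\|A-\Theta\|+2L\beta+\nu(|I|).$$

*Proof.* The matrix on the left equals
$$(H_I-\Sigma_I)(\Theta-A)+\frac2{|I|}\sum_{i\in I\text{ odd}}H_i(\Theta_i^*-\Theta)+\frac2{|I|}\sum_{i\in I\text{ odd}}\xi_i .$$
Take the net of (F2) with $k=2s$. A difference of two matrices of rank at most $2s$ is a sum of two orthogonal such matrices. Hence the supremum of the absolute value of a linear or bilinear form over the unit matrices of rank at most $2s$ is at most $(1-2\sqrt2/8)^{-1}\le2$ times its maximum over the net.

Apply (F1) on the net with $t=(4L)^{-1}\sqrt{b/|I|}$. In the norm $\|\cdot\|_{(2s)}$, the three terms are then at most $2tL\|A-\Theta\|$, $L\beta+2tL\beta$ and $2t\sigma$. This gives the bound. There are at most $N^5$ triples $(r,J,I)$, so the failure probability is at most
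$$6N^5\,72^{4s(d+1)}e^{-c_*b/(32L^2)}\le e^{-\ell}/2$$
for large $C_0$, uniformly in $r$. ∎

Lemmas A.2 and A.3 hold on this event.

**Lemma A.2.** In the setting of Lemma A.1, if $\beta\le\nu(|I|)$, then for all $k\ge0$,
$$\|U_I^k(A)-\Theta\|\le e^{-k/(4L)}\|A-\Theta\|+16L\nu(|I|).$$

*Proof.* Put $Z=A+L^{-1}G_I(A)$ and $X=P_sZ$. The operator $\mathrm{Id}-\Sigma_I/L$ has norm at most $1-1/L$, so Lemma A.1 gives
$$\|Z-\Theta\|_{(2s)}\le\Big(1-\frac1{2L}\Big)\|A-\Theta\|+3\nu(|I|).$$
Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the column and row spaces of $X$. Then $Z-X=\Pi(Z-X)\Pi'$, and $\Pi(\Theta-X)\Pi'$ has rank at most $r$. Hence
$$\langle Z-X,\Theta-X\rangle\le\rho_{s+1}(Z)\sqrt r\,\|\Theta-X\|.$$
The Eckart–Young theorem gives $\|\Theta-X\|\ge\sqrt{s-r}\,\rho_{s+1}(Z)$, and $\sqrt{r/(s-r)}\le1/(4L)$. Therefore
$$\|X-\Theta\|^2=\langle Z-\Theta,X-\Theta\rangle+\langle Z-X,\Theta-X\rangle\le\|Z-\Theta\|_{(2s)}\|X-\Theta\|+\frac{\|X-\Theta\|^2}{4L}.$$
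It follows that $\|X-\Theta\|\le(1-\frac1{4L})\|A-\Theta\|+4\nu(|I|)$. Iterate this inequality. ∎

**Lemma A.3.** Let $r\in\mathcal R$, let $J$ be regular, and let $J'\subset J$ be an interval with $|J'|\ge4b$ and $\beta\le\eta:=\nu(|J'|/4)$. Some candidate $A^*$ satisfies $\|A^*-\Theta\|\le180L^2\eta$ and has a territory containing every index within distance $|J'|$ of $J'$.

*Proof.* For $r=0$, take the zero matrix. Otherwise, let $n$ be the largest number $2^jb\le|J'|/4$. Then $n>|J'|/8$ and $\beta\le\nu(n)\le\sqrt2\eta$. We consider the pieces built at rank $r$ and first prove two claims.

*(i) If $A$ has rank at most $s$ and satisfies (2.1) on a block $B\subset J'$ of length $n$, then $\|A-\Theta\|\le126L^2\nu(n)$.* Indeed, with $E=\Theta-A$, Lemma A.1 gives
$$\|E\|^2\le\langle\Sigma_BE,E\rangle\le\|E\|\big\{60L^2\nu(n)+\tfrac12\|E\|+3L\nu(n)\big\}.$$

*(ii) If a piece starts at $a$ and $(a,a+n]\subset J'$, then its doubling reaches length $n$, and the fit at each length $n'\le n$ has error at most $32L\nu(n')$.* For $n'=b$, this follows from Lemma A.2, since $\|\Theta\|\le\Psi+\beta\le2\Psi$ and $\nu(b)=\sigma$. Suppose it holds at $n'\le n/2$. Then the next fit $A'$ has error at most
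$$(32\sqrt2\,e^{-5/4}+16)L\nu(2n')\le32L\nu(2n').$$
By Lemma A.1, every block $B$ of $(a,a+2n']$ satisfies
$$\|G_B(A')\|_{(2s)}\le(L+\tfrac12)32L\nu(2n')+3L\nu(|B|)\le60L^2\nu(|B|).$$
So $A'$ is certified, which completes the induction.

Now write $J'=(u,v]$. The pieces cover all but fewer than $b$ final indices, so some piece $(a,a']$ contains $u+1$.

If $a'\ge u+2n$, this piece has length at least $2b$ and is therefore certified. One of its blocks of length $n$ lies in $(u,u+2n]$, so (i) applies.

If $a'<u+2n$, then $(a',a'+n]\subset J'$, and by (ii) the next piece has length at least $n$. Its error is bounded by (ii) if its length equals $n$, and by (i) with $B=(a',a'+n]$ otherwise.

In each case a piece of length greater than $|J'|/8$ meets $J'$ and has error at most $126\sqrt2L^2\eta\le180L^2\eta$. Its territory extends more than $2|J'|$ on each side, or to the end of the sample, which suffices. ∎

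**Lemma A.4.** Put $V_W^*=\frac2{|W|}\sum_{i\in W\text{ even}}f_i(\Theta_i^*)$. With probability at least $1-e^{-\ell}/2$, the following holds for every candidate $A$, every regular interval $W$ of even length at least $w$, and all $\Theta,\beta$ with $\max_{i\in W}\|\Theta_i^*-\Theta\|\le\beta$:
$$\tfrac14\|A-\Theta\|^2-2\beta^2-\frac{\sigma^2w}{|W|}\le V_W(A)-V_W^*\le3L(\|A-\Theta\|^2+\beta^2)+\frac{\sigma^2w}{|W|}.$$

*Proof.* Condition on the odd observations. This fixes the candidates, of which there are at most $1+\sum_{r=1}^dN/b_r\le N$. With $E_i=A-\Theta_i^*$,
$$f_i(A)-f_i(\Theta_i^*)=\langle E_i,H_iE_i\rangle-2\langle\xi_i,E_i\rangle.\tag{*}$$
Put $x=\|A-\Theta\|$. The mean of (*) lies between $(x-\beta)_+^2\ge x^2/2-\beta^2$ and $L(x+\beta)^2$. Its $\psi_1$ norm is at most $Ly^2+2\sigma y$, where $y=\max_{i\in W}\|E_i\|\le x+\beta$.

By (F1) with $t=(16L)^{-1}\sqrt{w/|W|}$, the average deviates from its mean by at most $y^2/8+\sigma^2w/|W|$. This event does not involve $\Theta$ or $\beta$. It fails for some pair $(A,W)$ with probability at most $2N^3e^{-c_*w/(512L^2)}\le e^{-\ell}/2$. Finally, use $(x+\beta)^2\le2x^2+2\beta^2$. ∎

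## Appendix B: Proofs for Section 3

**Proof of Theorem 3.1.** *Cost.* Since $b_r\ge d$ for $r\ge1$, one update on $I$ costs $O(|I|d_1d_2)$, including its SVD. Certification has the same cost: compute $G_B$ on the shortest blocks, average upwards, and take at most $2|I|/b_r$ SVDs. The intervals tried while building a piece of length $n$ have total length at most $4n$. The pieces at one rank are disjoint, so step 2 costs $O(|\mathcal R|(T_0+T)Nd_1d_2)$.

The territories have total length at most $(33|\mathcal R|+1)N$. Evaluate each candidate on its territory and store prefix sums, after which each $V_W$ costs $O(1)$. There are $O(|\mathcal R|N/w)$ relevant pairs of a candidate and a grid point, and $|\mathcal H|=O(w)$. So the comparisons cost $O(|\mathcal R|N)$.

*Error.* Work on the events of Lemmas A.1 and A.4. Fix admissible $r,J,i$ and put $m=m_J(i)$. Choose an interval $J'\subset J$ containing $i$, of length $\min\{|J|,\lfloor4b\sigma^2/\beta^2\rfloor\}\ge4b$. Then $\eta=\nu(|J'|/4)$ satisfies
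$$\beta\le\eta\le\sigma,\qquad\eta^2\le\max\{4b\sigma^2/|J|,\ 2\beta^2\}.$$
Let $A^*$ be given by Lemma A.3. Let $h$ be the largest element of $\mathcal H$ not exceeding $\min\{m/2,\ w\sigma^2/\eta^2\}$. It exists because this minimum is at least $w$.

Let $i\in(x,x+w]$. Every index of the window at $(x,h)$ is at distance less than $2h$ from $i$. Since $2h\le m$, the window lies in $J$. Since $h\le w|J'|/(4b)\le|J'|/4$, it also lies in the territory of $A^*$.

Take $h'\in\mathcal H$ with $h'\le h$. Its window $W$ has even length at least $h'$, and $\eta^2\le\sigma^2w/h'$. Two applications of Lemma A.4 show that every eligible $A$ satisfies
$$V_W(A^*)-V_W(A)+\tfrac14\|A-\Theta\|^2\le\{3L(180^2L^4+1)+4\}\frac{\sigma^2w}{h'}\le\zeta\frac{\sigma^2w}{h'}.$$
Thus $A^*$ survives at all scales up to $h$, and so does $\widehat\Theta_i$. Taking $A=\widehat\Theta_i$ and $h'=h$ in the last display yields
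$$\|\widehat\Theta_i-\Theta\|^2\le8\zeta\sigma^2w/h\le8\zeta\max\{4\sigma^2w/m,\ 2\eta^2\}.$$
Since $\|\Theta-\Theta_i^*\|\le\beta$ and $m\le|J|$, this proves (3.1). ∎

**Proof of Corollaries 3.1 and 3.2.** In the first, $\beta_r(J)=0$ and $\widehat\Theta_i-\Theta$ has rank at most $2s_r$.

In the second, let $r_0\le d/2$ count the singular values with $\rho_l^2>\sigma^2d/n$. The least $r\in\mathcal R_*$ with $r\ge r_0$ satisfies $r\le2r_0$, so $\beta_r(J)^2+\sigma^2rd/n\le2\mathcal E$. The hypotheses of Theorem 3.1 follow for small $c$ and large $C$. The last claim follows from $\min(\rho^2,x)\le\rho^qx^{1-q/2}$. ∎

**Proof of Theorem 3.2.** (a) Assume $d_1\ge d_2$. Put $p=d_1d_2$,
$$\kappa^2=\sigma_0^2\min\{1,rd/(200n\sqrt\alpha)\},\qquad t=\kappa/\sqrt p .$$
By the Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9), there are $M\ge2^{rd_1/8}$ sign matrices of size $d_1\times r$ at pairwise Hamming distance at least $rd_1/8$. Repeat their columns cyclically to fill $d_2$ columns, and multiply by $t$. Each column appears at least $d_2/(2r)$ times. The resulting matrices therefore have rank at most $r$, norm $\kappa$, and pairwise distances at least $\kappa/2$.

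Condition on the algorithm's randomness and on the observations outside $J$, whose law does not depend on $\Theta$. We may assume that exactly $\lfloor\alpha np\rfloor$ distinct entries are read. Let $\mathbb P_\Theta$ be the law of the transcript. Let $\mathbb Q$ be its law when the responses are independent $N(0,\sigma_0^2+\kappa^2)$ variables, independent of the designs. The responses have the same distribution under both laws.

Suppose the past is $\mathcal F$, the next query is entry $a$ of $X_i$, and the set $D$ of entries of $X_i$ has already been read. Put
$$R=Y_i-\sum_{a'\in D}X_{ia'}\Theta_{a'},\qquad v=\sigma_0^2+t^2(p-|D|).$$
Queries are functions of the past, so the usual Gaussian conditioning formulas apply. Under $\mathbb P_\Theta$, we have $\mathbb E[\epsilon_i\mid\mathcal F]=\sigma_0^2R/v$, and the answer has law $N(\mu,1-y)$ with
$$\mu=\Theta_aR/v=\Theta_a\mathbb E[\epsilon_i\mid\mathcal F]/\sigma_0^2,\qquad y=t^2/v\le\tfrac12 .$$
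Under $\mathbb Q$ the answer is $N(0,1)$. The conditional Kullback–Leibler divergence is
$$\tfrac12\{\mu^2-y-\log(1-y)\}\le\tfrac12(\mu^2+y)\le\frac{t^2}{2\sigma_0^2}\Big(\frac{\mathbb E[\epsilon_i^2\mid\mathcal F]}{\sigma_0^2}+1\Big).$$
Let $q_i\le p$ be the number of entries read from $X_i$. Then $\sum q_i^2\le\alpha np^2$, so Cauchy–Schwarz gives $\mathbb E\sum q_i\epsilon_i^2\le\sqrt{3\alpha}\,np\sigma_0^2$. By the chain rule,
$$\mathrm{KL}(\mathbb P_\Theta\|\mathbb Q)\le\frac{n\kappa^2}{2\sigma_0^2}(\sqrt{3\alpha}+\alpha)\le\frac{rd}{100}\le\frac{\log M}4 .$$
Also $\log M\ge4\log2$. By Fano's inequality, any rule for identifying $\Theta$ has average error probability at least $1-(\max_\Theta\mathrm{KL}+\log2)/\log M\ge1/2$. An estimate with error below $\kappa/4$ identifies $\Theta$, which proves (a).

(b) Take $\Delta$ of rank one with $\|\Delta\|^2=\sigma_0^2\ell/(2m)$. Compare $\Theta_j^*=\Delta\mathbf 1\{j>i-m\}$ with $\Theta_j^*=\Delta\mathbf 1\{j\ge i+m\}$. In both sequences $i$ has depth $m$, and the two values of $\Theta_i^*$ differ by $\Delta$. The divergence is $(2m-1)\|\Delta\|^2/(2\sigma_0^2)\le\ell/2$. Every test has maximal error probability at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2), which exceeds $e^{-\ell}$ for $\ell\ge3$. An estimate with error below $\|\Delta\|/2$ gives a correct test. ∎

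## Appendix C: Proof of Theorem 4.1

Step 2 costs $O(Nd_1d_2)$. Steps 1 and 3 use $N/g$ observations, and $\Psi'/\sigma'=\sqrt g\,\Psi/\sigma$. The cost bound therefore follows from Theorem 3.1.

Condition on the observations used in step 1, and suppose its pilots satisfy Theorem 3.1. The pairs $(H_u',z_u')$ are conditionally independent. For a regular group, define the target
$$\Theta_u'=(\operatorname{av}_u\Sigma_i)^{-1}\operatorname{av}_u(\Sigma_i\Theta_i^*),$$
and put $\Theta_u'=0$ for the other groups. For a regular group, $\|\Theta_u'\|\le L\Psi$, and $H_u'$ satisfies (A.1), which is preserved under mixtures. Its noise is
$$\xi_u'=H_{j_u}(A_u-\Theta_u')+\operatorname{av}_uH_i(\Theta_i^*-A_u)+\operatorname{av}_u\xi_i ,$$
which has conditional mean zero by the definition of $\Theta_u'$.

Fix admissible $r$ and $J$. Let $J^\circ$ index the groups contained in $J$, and let $J^{\circ\circ}$ consist of the indices of depth at least $gw$ in $J^\circ$. Then
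$$|J^{\circ\circ}|\ge|J|/g-2-2gw\ge|J|/(2g)\ge4gb_r .$$
For $u\in J^{\circ\circ}$, the bound (3.1) for the pilot on $J^\circ$ gives $\|A_u-\Theta\|\le C\sigma/\sqrt g$. Also $\|\Theta_u'-\Theta\|\le L\beta\le L\sigma/\sqrt g$.

Pair $\xi_u'$ with a unit matrix. Its first two terms then have $\psi_1$ norm at most $C\sigma/\sqrt g$ by these bounds, and so does the third by the tail bound in (F1). These constants do not involve $C_1$. Hence, for large $C_1$, the interval $J^{\circ\circ}$ is regular for $(L,\sigma',\Psi')$, with rank-$r$ approximation error at most $L\beta\le\sigma'$.

Let $i\in\Gamma_u$ have depth $m\ge4g^2w$ in $J$. Every group index outside $J^\circ$ is at distance at least $m/g-1$ from $u$. So $u$ lies in $J^{\circ\circ}$, at depth at least $m/g-1-gw\ge m/(2g)\ge2w$. Theorem 3.1, applied conditionally to step 3, gives
$$\|\widehat\Theta_i-\Theta_u'\|^2\le C\Big\{\beta^2+\frac{\sigma^2}g\Big(\frac{2grd}{|J|}+\frac{2g\ell}m\Big)\Big\}$$
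simultaneously for all such $r,J,i$. Since $\|\Theta_u'-\Theta_i^*\|\le(L+1)\beta$, this proves (3.1). Each of the two runs fails with probability at most $e^{-\ell}$. ∎

## Appendix D: Proof of Theorem 5.1

*Cost.* There are $O(N)$ pairs $(x,h)$, each requiring one Frobenius distance. The minimizations are counted as in Theorem 3.1. The refits use disjoint intervals, and so do the final scans.

Now work on the events of Lemmas A.1 and A.4. Lemma A.3 gives a candidate within $C\eta_k$ of $\Theta_k$ whose territory contains all indices within distance $n_k$ of $J_k$. Suppose $W\subset J_k$ has length $h\in\mathcal H$, and $A$ minimizes $V_W$ over a set of candidates containing this one. Lemma A.4, with $\Theta=\Theta_k$ and $\beta=0$, then gives
$$\|A-\Theta_k\|^2\le C(\eta_k^2+\sigma^2w/h)\le C'\sigma^2.\tag{D.1}$$

*Step 1: no interval inside a segment is flagged.* Let $I\subset J_k$ and condition on the odd observations. For candidates $A,A'$ within $\sqrt{C'}\sigma$ of $\Theta_k$,
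$$f_i(A')-f_i(A)=\langle A'-A,H_i(A+A'-2\Theta_k)\rangle-2\langle\xi_i,A'-A\rangle .$$
This has $\psi_1$ norm at most $C\sigma\|A'-A\|$, and by (B.1) its mean is the same for all even $i\in J_k$. Apply (F1) with $t=\sqrt{w/h}$ on both windows, and take a union bound over at most $N^4$ choices of $(A,A',I)$. By (D.1) this covers the pair $(A^-,A^+)$. So, outside an event of probability $e^{-\ell}$,
$$S\le C\sigma\|A^+-A^-\|\sqrt{w/h}\le\tfrac14\|A^+-A^-\|^2+C^2\sigma^2w/h$$
for all such $I$. None is flagged if $C_2\ge C^2$.

*Step 2: each change is flagged.* Put $n=n_k\wedge n_{k+1}$ and $\bar\eta=\eta_k\vee\eta_{k+1}$. Choose $x$ with $x\le t_k<x+w$, and the largest $h\in\mathcal H$ with $h\le n/48$. Then $W^-\subset J_k$, $W^+\subset J_{k+1}$ and $I\subset(t_k-n/16,t_k+n/16]$. Also $\sigma^2w/h\le96\bar\eta^2$.

By (D.1), $A^-$ and $A^+$ are within $C\bar\eta$ of $\Theta_k$ and $\Theta_{k+1}$, respectively. Lemma A.4 gives $S\ge\frac12(\delta_k-C\bar\eta)^2-C\bar\eta^2$. The threshold is at most $\frac14(\delta_k+C\bar\eta)^2+96C_2\bar\eta^2$. So $I$ is flagged for large $C_\delta$.

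*Step 3: the count.* We show by induction that
$$t_k\le\tilde t_k\le t_k+(n_k\wedge n_{k+1})/16,\qquad1\le k\le K .$$
By the previous case, or because $\tilde t_0=0$, we have $t_{k-1}\le\tilde t_{k-1}\le t_{k-1}+n_k/16$. By Step 1, a flagged interval inside $(\tilde t_{k-1},N]$ must end after $t_k$. The interval of Step 2 is one such interval, which gives the upper bound. No flagged interval lies inside $(\tilde t_K,N]\subset J_{K+1}$, so $\widehat K=K$.

*Step 4: the matrices.* The middle half of $(\tilde t_{k-1},\tilde t_k]$ lies in $J_k$ and has length at least $15n_k/32$. It contains a dyadic interval of at least a quarter of that length. Hence $F_k$ belongs to the deterministic family $\mathcal D_k$ of dyadic subintervals of $J_k$ of length at least $n_k/9$. This family has at most $9(1+\frac12+\cdots)=18$ members.

Each $F\in\mathcal D_k$ has length at least $8b_{r_k}$. Apply Theorem 3.1 to $F$ alone, with $J=F$ and parameter $2\ell$. Its output has error at most $C\eta_k$, except with probability $e^{-2\ell}$. The union bound over all $k$ and $F$ costs $18(K+1)e^{-2\ell}\le e^{-\ell}$. Let $\mathcal G$ be the intersection of all the events used so far. Then $\mathbb P(\mathcal G)\ge1-3e^{-\ell}$.

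*Step 5: the locations.* Fix $F\in\mathcal D_k$ and $F'\in\mathcal D_{k+1}$. Condition on their observations, and suppose their fits $A,A'$ have the accuracy of Step 4. The observations between $F$ and $F'$ are independent of these fits.

For $t_k<i<\min F'$, put $Z_i=f_i(A)-f_i(A')$. By (*) and (B.3),
$$\mathbb EZ_i\ge\|A-\Theta_{k+1}\|^2-L\|A'-\Theta_{k+1}\|^2\ge\delta_k^2/2,\qquad\|Z_i\|_{\psi_1}\le C\delta_k(\delta_k+\sigma).$$
Take $\theta=c'/(\delta_k+\sigma)^2$ with $c'$ small. Then (F1) gives $\mathbb Ee^{-\theta Z_i}\le e^{-\gamma}$, where $\gamma=c\delta_k^2/(\delta_k^2+\sigma^2)$. So
$$M_j=\exp\Big(-\theta\sum_{t_k<i\le t_k+j}Z_i\Big)$$
is a nonnegative supermartingale.

If the scan built from $(F,F')$ has a minimizer at or beyond $t_k+u$, then $M_j\ge1$ for some $j\ge u$. By the maximal inequality, this has probability at most $\mathbb EM_u\le e^{-\gamma u}$. Deviations to the left are symmetric. Summing over the at most $18^2$ pairs $(F,F')$ completes the proof. ∎
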